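# What Is a Not-Sure Answer Worth? Exact Thresholds for Clustering with Oracles That Guess or Bluff

Claude

*Autonomous unpublished manuscript*

## Abstract

A distance-weak oracle answers "not-sure" to same-cluster queries on geometrically ambiguous pairs. We ask what is lost when the oracle hides its uncertainty, either by *guessing* with a fair coin or by *bluffing* with an arbitrary answer. For both the local and the global model of Kim and Ghosh, we determine exactly when a clustering with a margin and central points can still be recovered. For clusters of at least logarithmic size, guessing requires no extra margin in the local model. In the global model it requires extra margin exactly when the oracle's range $\rho$ is below $1/\sqrt2$. Bluffing has a price in both models, and in the global model that price is unbounded. Our algorithms use at most polylogarithmically many queries in the number of points, in any dimension. The matching impossibility results hold in the plane, even if every pair is queried.

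## 1 Introduction

A few answers from a domain expert can resolve a clustering task that the data alone leave open. In the semi-supervised active clustering (SSAC) framework of Ashtiani et al. [1], the expert says whether two points share a cluster, and a clustering with margin $\gamma>1$ is recovered from logarithmically many answers. Bressan et al. [2, 3] extended this to much more general cluster shapes, still with a truthful expert.

Kim and Ghosh [4, 5] let the expert answer *not-sure* on ambiguous pairs, defined through a range $\rho$ and a resolution $\nu$. Their idea is to query a central point of each cluster, one that lies within $c$ times the radius from the center. The experiments in [4] compare their algorithm with a baseline that receives a coin flip in place of each not-sure answer. Since the algorithm and the oracle both change, this comparison does not reveal whether the not-sure answer itself is needed.

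This leads to our question: "If the expert never admits to being unsure, when is recovery still possible?" The table gives the answer. In the middle row, clusters have at least logarithmic size.

| On ambiguous pairs | Local model | Global model |
|---|---|---|
| abstains | always | always |
| guesses | always | iff $\gamma>1/\max\{\rho,\sqrt{4\rho^2-1}\}$ |
| bluffs | iff $\gamma\ge2+c$ or $\nu\le\max\{\gamma,\frac{2\gamma}{\gamma+c},2-\frac{c}{2\rho-1}\}$ | iff $\gamma\ge1+\frac{(1+c)^2}{2\rho-1-c}$ |

The first row is the setting of [4]. The other two are, to our knowledge, new. For example, in the global model with $\rho=0.6$ and $c=0.1$, the three margin thresholds are $1$, about $1.51$, and $13.1$.

Existing results on faulty same-cluster oracles do not cover these cases. They assume that each answer is correct with probability above one half [6, 7], or that the total number of lies is bounded [8]. Here an answer on an ambiguous pair has no bias toward the truth, and almost all pairs can be ambiguous. The closest models come from classification. Blum et al. [9] allow wrong answers near the decision boundary, and Yan et al. [10] show that a learner can exploit abstentions.

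## 2 Problem Setting

Let $\mathcal X$ be a multiset of $n$ points in $\mathbb R^m$ with Euclidean distance $d$. For nonempty $A\subseteq\mathcal X$, let $\mu(A)$ be its mean and let $r(A)=\max_{x\in A}d(x,\mu(A))$.

**Definition 1 (Admissible clustering).** A set $A$ is *valid* if

- $d(y,\mu(A))>\gamma\,r(A)$ for all $y\in\mathcal X\setminus A$, and
- $A$ has a *central point* $a$, meaning $d(a,\mu(A))\le c\,r(A)$.

A clustering $\mathcal C=\{C_1,\dots,C_k\}$ is *admissible* if all its clusters are valid and every point is nearest to the mean of its own cluster. We write $\mu_i=\mu(C_i)$ and $r_i=r(C_i)$. The *core* of $C_i$ consists of its points within $\rho r_i$ of $\mu_i$.

**Definition 2 (Ambiguous pairs [4]).** In both models, a pair $x,y\in C_i$ is *ambiguous* if $d(x,y)>2\rho r_i$. A pair $x\in C_i$, $y\in C_j$ with $i\ne j$ is ambiguous

- in the *local* model, if $d(x,y)<(\nu-1)\min\{d(x,\mu_i),d(y,\mu_j)\}$;
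- in the *global* model, if $x$ or $y$ lies outside the core of its cluster.

All other pairs are *clear*.

**Definition 3 (Oracles).** An oracle is a symmetric table $Q$. On clear pairs it equals $+1$ within a cluster and $-1$ across clusters. On ambiguous pairs:

- the *abstaining* oracle $Q_0$ equals $0$;
- a *guessing* oracle has independent uniform signs, one per unordered pair;
- a *bluffing* oracle has arbitrary signs.

Repeating a query returns the same answer. Otherwise, repetition would expose a guess.

**Problem Formulation.** The learner knows $\mathcal X$, $k\ge2$ and the parameters, and must output the oracle's admissible clustering. Throughout we assume

$$\gamma>1,\qquad \rho<1,\qquad 0<c<2\rho-1,\qquad\text{and, in the local model, } 1\le\nu<\gamma/c .$$

The theorems of [4] require $c<2\rho-1$ and, in the local model, $\nu<\gamma+1-c$. Since $\gamma+1-c\le\gamma/c$, our range contains theirs apart from the endpoint $\rho=1$, where no pair within a cluster is ambiguous. The following lemma slightly sharpens their key observation.

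**Lemma 1.** *Let $a\in\mathcal X$ satisfy $d(a,\mu_i)\le c'r_i$ with $c'\le2\rho-1$. Then $a$ lies in the core of $C_i$, and $Q_0(a,y)=1$ for all $y\in C_i$. In the local model, if also $\nu c'\le\gamma$, then $Q_0(a,y)=-1$ for all $y\notin C_i$.*

*Proof.* The margin gives $a\in C_i$, and $c'\le\rho$. For $y\in C_i$ we have $d(a,y)\le(1+c')r_i\le2\rho r_i$. For $y\notin C_i$ we have $d(a,y)>(\gamma-c')r_i\ge(\nu-1)c'r_i\ge(\nu-1)d(a,\mu_i)$. ∎

## 3 SSAC with Guessing Oracles

In the global model, a central point receives $+1$ with its whole cluster, but also with about half of the other clusters' non-core points. So it cannot locate the last few points of its cluster. We keep the two phases of [1] and the pivot of [4], and add a test for these last points.

The *order of* $z\in\mathbb R^m$ lists $\mathcal X$ by increasing distance from $z$. All ties are broken by a fixed rule. The routine $\mathrm{Est}(a,I)$ averages $Q(a,y)$ over $L$ independent uniform samples $y\in I$. The constants $s,\theta,\beta,\kappa$ and the sample size $L=O(\log(n/\delta))$ are set in Appendix A.

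To form the *trimmed mean* of a set $P$, take the smallest ball that is centered at a point of $P$ and contains at least $(1-4\theta)|P|$ points of $P$. Then average the points of $P$ in that ball.

**Algorithm 1 (SSAC for guessing oracles).** Set $S=\mathcal X$ and repeat $k$ times.

*Phase 1.*

1. Draw $\lceil2k^s\ln(3k/\delta)\rceil$ trial centers, each the mean of $s$ independent uniform points of $S$.
2. For each trial center, consider the prefixes $P\subseteq S$ of its order whose length is $\lceil(1+\theta)^h\rceil$ for an integer $h$ and is at least $\max\{L,|S|/2k\}$. Accept $P$ if $\mathrm{Est}(a,P)\ge1-2\theta$, where $a$ is its first point.
3. Let $z$ be the trimmed mean of a longest accepted prefix. Let $x_1,\dots,x_n$ be the order of $z$.

*Phase 2.*

4. In the local model, find the last $i$ with $Q(x_1,x_i)=1$ by binary search.
5. In the global model, say that $j$ *passes* if $\mathrm{Est}(x_1,\{x_{j-L+1},\dots,x_j\})\ge1/2$. Treat $L$ as passing and $n+1$ as failing, and bisect until $j$ passes and $j+1$ fails. Set $i=j-L$, and increase $i$ by one while $i<n$ and $\mathrm{Extend}(i)$ is true.
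6. Output $\{x_1,\dots,x_i\}$ and remove it from $S$.

**Algorithm 2 (Extend$(i)$).** Let $I=\{x_1,\dots,x_i\}$ and $R=d(x_{i+1},\mu(I))$. Let $\sigma^2$ be the average of $d(y,\mu(I))^2$ over $y\in I$, and let $y^*\in I$ be farthest from $\mu(I)$.

1. If $R\le\gamma\,r(I)$, return true.
2. Otherwise, if $\sigma^2\le\beta R^2$, return whether $\mathrm{Est}(x_{i+1},I)>\kappa/2$.
3. Otherwise, return whether $\mathrm{Est}(y^*,I)>1-\kappa/2$.

Define

$$\gamma_{\rm g}=\frac1{\max\{\rho,\sqrt{4\rho^2-1}\}} .$$

Note that $\gamma_{\rm g}>1$ exactly when $\rho<1/\sqrt2$.

**Theorem 1.** *Consider a guessing oracle in the local model, or in the global model with $\gamma>\gamma_{\rm g}$. There is a constant $K$, depending only on $\gamma,c,\rho,\nu$, such that the following holds for all $\delta\in(0,1/2)$. If every cluster has at least $K\log(n/\delta)$ points, then with probability at least $1-\delta$ Algorithm 1 outputs $\mathcal C$ in polynomial time, using at most $Kk^K\log^2(n/\delta)$ queries.*

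*Sketch of Proof.* Phase 1 finds an accurate center, and bisection finds the boundary to within $L$ points. If the known part $I$ has small variance, a further member of the cluster forms clear pairs with a constant fraction of $I$.

If the variance is large, rule 3 decides the membership of $x_{i+1}$ without querying that point. If $x_{i+1}$ belongs, the radius is so large that all pairs in $I$ are clear. If it does not, the oracle visibly guesses inside $I$. The full proof is in Appendix A.

**Theorem 2.** *Consider a guessing oracle in the global model with $1<\gamma\le\gamma_{\rm g}$. For every even $k$ and every $N$, there are a set $\mathcal X\subset\mathbb R^2$ and a distribution on its admissible clusterings, all with cluster sizes at least $N$, on which every algorithm succeeds with probability at most $(3/4)^{k/2}$.*

*Sketch of Proof.* We place one point between two groups so that moving it from one to the other changes only two entries of $Q_0$. The full proof is in Appendix C.

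## 4 SSAC with Bluffing Oracles

Two admissible clusterings *conflict* if some pair is clear in both and has different true answers in them. If they do not conflict, a single table is a bluffing oracle for both, and no algorithm succeeds on both with probability above $1/2$. This section makes no assumption on cluster sizes.

**Local Bluffing Oracle.** By Lemma 1, answers involving a true central point are correct. However, a false clustering has its own central points, and the oracle can make these look equally reliable. Define

$$\nu_{\rm b}=\max\Big\{\gamma,\ \frac{2\gamma}{\gamma+c},\ 2-\frac c{2\rho-1}\Big\}.$$

**Theorem 3.** *In the local model:*

*(a) If $\gamma\ge2+c$, a deterministic polynomial-time algorithm recovers $\mathcal C$ from any bluffing oracle with $2k^2$ queries.*

*(b) If $\nu\le\nu_{\rm b}$, a deterministic algorithm does so with $k^{O(k)}$ queries. The implied constant depends only on $\gamma$.*

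*(c) If neither condition holds, then for all large $k$ some set in $\mathbb R^2$ has two distinct admissible clusterings that do not conflict.*

**Global Bluffing Oracle.** Here even answers involving a true central point can be false. Define

$$\gamma_{\rm b}=1+\frac{(1+c)^2}{2\rho-1-c}.$$

This threshold diverges exactly as $c$ approaches the constant $2\rho-1$ of [4].

**Theorem 4.** *In the global model:*

*(a) If $\gamma\ge\gamma_{\rm b}$, a deterministic polynomial-time algorithm recovers $\mathcal C$ from any bluffing oracle with $2k^3$ queries.*

*(b) If $\gamma<\gamma_{\rm b}$, then for every $k\ge3$ some set in $\mathbb R$ has two distinct admissible clusterings that do not conflict.*

*Sketch of Proof of Theorems 3 and 4.* For $\gamma\ge2+c$ the valid sets form a hierarchy, which we search from the top. For Theorem 3(b), we show that there are few admissible clusterings and that any two conflict. The full proofs are in Appendices B and C.

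**Remark.** Below the bluffing thresholds, Theorem 1 needs some assumption on cluster sizes. A guessing oracle produces the common table of two non-conflicting clusterings with positive probability, so the error on a fixed instance cannot be made arbitrarily small.

## 5 Conclusion and Future Work

We found the exact conditions under which a distance-weak oracle can do without its not-sure answer. Unbiased guesses are often harmless, while arbitrary answers can force an arbitrarily large margin.

The thresholds are tight, but we do not claim that the query bounds are. In particular, the exponent of $k$ in Theorem 1 depends on the parameters. We also leave open whether Theorem 3(b) can be achieved in time polynomial in $k$, and what the local bluffing threshold is for a fixed small $k$.

## Appendix A. Proof of Theorem 1

**Constants.** In the global model put $b=4\rho^2-1$. The hypothesis $\gamma>\gamma_{\rm g}$ says that $\gamma\rho>1$ or $\gamma^2b>1$. If $\gamma\rho>1$, choose $\beta\in(b/\gamma^2,\,b)$. Otherwise choose $\beta\in(\max\{1,b\}/\gamma^2,\,b)$. Set

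$$\kappa=\min\Big\{\frac{b-\beta}{2(1+b)},\ \frac{\beta\gamma^2-b}4\Big\}>0 .$$

In the local model set $\kappa=1$. Choose $\eta\in(0,1)$ small enough that

- $2\eta\le\gamma-1$ and $c+2\eta\le2\rho-1$;
- in the local model, $\nu(c+2\eta)\le\gamma$;
- in the global model, $(1+\beta)(1+\eta)^2\le(1-\kappa)(1+b)$, and also $1+\eta\le\gamma\rho$ if $\gamma\rho>1$.

Let $s=\lceil2/\eta^2\rceil$, $\theta=\min\{\eta/60,\kappa/5\}$, and $L=\lceil K_0\ln(n/\delta)\rceil$ for a large constant $K_0$. Take $K$ large enough that every cluster has at least $L/\theta$ points.

Say that $z$ *locates* $A$ if $d(z,\mu(A))\le\eta\,r(A)$. The next lemma is the sampling argument of [11, 12].

**Lemma 2.** *If $A\subseteq S$ and $|A|\ge|S|/k$, the mean of $s=\lceil2/\eta^2\rceil$ independent uniform points of $S$ locates $A$ with probability at least $k^{-s}/2$.*

*Proof.* All samples lie in $A$ with probability at least $k^{-s}$. Given this, the expected squared error is at most $r(A)^2/s$. Apply Markov's inequality. ∎

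**Lemma 3.** *If $z$ locates a cluster $C$, then $C$ is a prefix of the order of $z$, and the first point of this order satisfies Lemma 1 with $c'=c+2\eta$.*

*Proof.* Let $r=r(C)$. Points of $C$ are within $(1+\eta)r$ of $z$, and all others are farther than $(\gamma-\eta)r\ge(1+\eta)r$. A central point is within $(c+\eta)r$ of $z$. Hence the first point is within $(c+2\eta)r$ of $\mu(C)$. ∎

**Accuracy of the estimates.** Let $f(a,I)$ be the average of $Q_0(a,y)$ over $y\in I$. Let $Z$ consist of all means of $s$-tuples from $\mathcal X$, together with the trimmed means of all prefixes of their orders. This set does not depend on the oracle's coins, and $|Z|\le2n^{s+1}$. Every call $\mathrm{Est}(a,I)$ uses an interval $I$ of the order of some $z\in Z$.

For fixed $a$ and $I$, the answers $Q(a,y)$ are independent with means $Q_0(a,y)$. If $|I|\ge L$, Hoeffding's inequality puts their average within $\theta$ of $f(a,I)$, except with probability $2e^{-\theta^2L/2}$. There are at most $2n^{s+4}$ such pairs $(a,I)$.

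The same bound controls the sampling error of each call, and any run makes $O(k^{s+2}\log(k/\delta)+kn)$ calls. So for large $K_0$, with probability at least $1-2\delta/3$, every call with $|I|\ge L$ satisfies

$$|\mathrm{Est}(a,I)-f(a,I)|\le2\theta<\kappa/2. \tag{1}$$

Assume (1), and assume inductively that $S$ is a union of clusters.

**Phase 1.** Let $C^*$ be a largest cluster in $S$. By Lemma 2, some trial center locates $C^*$, except with probability $\delta/3k$. For that center, some tested prefix has length between $|C^*|/(1+\theta)$ and $|C^*|$. By Lemma 3 it has $f=1$, so it is accepted.

Let $P$ be the selected prefix, $a$ its first point, and $C\subseteq S$ the cluster of $a$. Write $\mu=\mu(C)$ and $r=r(C)$. Since $f(a,P)\ge1-4\theta$ and $Q_0\le0$ across clusters,

$$|P\setminus C|\le4\theta|P|,\qquad |C|\le|C^*|\le(1+\theta)|P| .$$

Let $T\subseteq P$ be the set kept by trimming. A ball of radius $2r$ around any point of $P\cap C$ contains enough points, so the chosen ball has radius at most $2r$. Also $|T\cap C|\ge(1-8\theta)|P|>0$. It follows that $T$ lies within $5r$ of $\mu$ and that $|C\setminus T|\le9\theta|P|$. Using $\sum_{y\in C}(y-\mu)=0$,

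$$d(\mu(T),\mu)\le\frac{5r\,|T\setminus C|+r\,|C\setminus T|}{|T|}\le\frac{29\theta r}{1-4\theta}\le\eta r .$$

Thus $z$ locates $C$.

**Phase 2.** By Lemma 3, $C=\{x_1,\dots,x_{|C|}\}$. In the local model all answers $Q(x_1,\cdot)$ are correct, so binary search finds $C$.

In the global model, the block ending at $j$ has $f=1$ if $j\le|C|$, and $f\le0$ if $j\ge|C|+L$. Bisection therefore returns $j$ with $|C|\le j<|C|+L$. It remains to show that $\mathrm{Extend}(i)$ correctly decides whether $x_{i+1}\in C$ when $|C|-L\le i\le|C|$. For such $i$ we have $I\subseteq C$ and $|I|\ge(1-\theta)|C|\ge L$. We use the identity

$$\frac1{|I|}\sum_{y\in I}d(w,y)^2=d(w,\mu(I))^2+\sigma^2. \tag{2}$$

*Case $x_{i+1}\notin C$.* Then $I=C$ and $R>\gamma r$, so rule 1 does not apply. If rule 2 applies, it returns false because $f(x_{i+1},I)\le0$.

If rule 3 applies, then $\sigma^2>\beta R^2>\beta\gamma^2r^2$, and in particular $r>0$. Let $p$ be the fraction of $y\in I$ with $d(y^*,y)>2\rho r$. Distances in $I$ are at most $2r$, so (2) gives

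$$(1+\beta\gamma^2)r^2<r^2+\sigma^2\le(1+b)r^2+4pr^2 .$$

Hence $p>\kappa$ and $f(y^*,I)=1-p<1-\kappa$. Rule 3 returns false.

*Case $x_{i+1}\in C$.* Here $d(\mu(I),\mu)\le\theta r/(1-\theta)\le\eta r$, so $R\le(1+\eta)r$. Rule 1 is correct if it applies. Otherwise $R>\gamma\,r(I)$, and so $r>0$.

If rule 2 applies, (2) bounds the mean squared distance from $x_{i+1}$ to $I$ by

$$(1+\beta)(1+\eta)^2r^2\le(1-\kappa)(2\rho r)^2 .$$

Markov's inequality gives $f(x_{i+1},I)\ge\kappa$, so rule 2 returns true.

If rule 3 applies, then $\beta R^2<\sigma^2\le r(I)^2<R^2/\gamma^2$. Thus $\beta\gamma^2<1$, which by the choice of $\beta$ forces $\gamma\rho>1$. The diameter of $I$ is then at most $2r(I)<2(1+\eta)r/\gamma\le2\rho r$. So $f(y^*,I)=1$, and rule 3 returns true.

Each round therefore outputs a true cluster, and the total failure probability is at most $\delta$. A successful round calls $\mathrm{Est}$ at most $O(k^s\log(k/\delta)\log k+\log n+L)$ times, at $L$ queries per call. Sorting and trimming take polynomial time. ∎

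## Appendix B. Recovery from Bluffing Oracles

### B.1 Proof of Theorems 3(a) and 4(a)

Since $2\rho-1-c<1$, we have $\gamma_{\rm b}>2+c$. So $\gamma\ge2+c$ in both theorems. As in [13], we find the target as a pruning of a hierarchy.

**Lemma 4.** *If $\gamma\ge2+c$, any two valid sets are nested or disjoint, and all valid sets can be listed in polynomial time.*

*Proof.* Let $x\in A\cap B$ with $r(B)\le r(A)$. Every data point within $(1+c)r(A)$ of a point of $A$ is within $\gamma\,r(A)$ of $\mu(A)$, and hence lies in $A$. Starting from $x$, this puts a central point of $B$ in $A$. Starting from that central point, it puts all of $B$ in $A$.

If $a$ is central in $A$, then points outside $A$ are farther than $(\gamma-c)r(A)\ge(1+c)r(A)$ from $a$. So $A$ is a ball around a data point, and there are at most $n^2$ sets to check. ∎

The points at any single location form a valid set. Hence the maximal valid sets partition $\mathcal X$. Likewise, each valid set of positive radius is partitioned by its maximal proper valid subsets, which we call its *children*. It has at least two. Fix one central point in each valid set.

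We process valid sets that are unions of true clusters, starting with the maximal ones. A set of radius zero is output. For any other set $A$, let $a$ be its central point and let $y$ lie in a child that does not contain $a$.

Let $U$ consist of the central points of the first $k$ sets strictly below $A$ on the chain containing $a$, or of all of them if there are fewer. Define $V$ in the same way from $y$. Query $\{a\}\times V$ in the local model and $U\times V$ in the global model. If every answer is $+1$, output $A$. Otherwise process its children.

*Suppose $A$ is a true cluster.* In the local model, all answers are $+1$ by Lemma 1. In the global model, let $u\in U$ be the central point of $B\ni a$, and let $v\in V$. Since $v\notin B$,

$$(\gamma-1)r(B)<d(a,v)\le(1+c)r(A).$$

Therefore

$$d(u,v)\le(1+c)r(B)+d(a,v)\le\Big(\frac{(1+c)^2}{\gamma-1}+1+c\Big)r(A)\le2\rho\,r(A),$$

where the last step is $\gamma\ge\gamma_{\rm b}$. So all queried pairs are clear and receive $+1$.

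*Suppose $A$ contains several true clusters.* Then each child is a union of true clusters. On the way down to a true cluster, each step discards at least one other true cluster. Hence $U$ and $V$ contain the central points $u$ and $v$ of the true clusters of $a$ and $y$.

In the local model, $Q(a,v)=-1$ by Lemma 1. In the global model, $u$ and $v$ lie in the cores of different clusters, so $Q(u,v)=-1$. Either way, $A$ is split.

Fewer than $2k$ sets are processed. Each costs at most $k$ queries in the local model and $k^2$ in the global model. ∎

### B.2 Proof of Theorem 3(b)

**Lemma 5.** *In the local model with $\nu\le\nu_{\rm b}$, any two distinct admissible clusterings conflict.*

*Proof.* Suppose that $Q$ is a bluffing oracle for both $\mathcal C$ and $\mathcal C'\neq\mathcal C$, with central points $a_i$ and $a'_j$ respectively. By Lemma 1,

$$a'_j\in C_i\iff Q(a_i,a'_j)=1\iff a_i\in C'_j .$$

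This relation is a bijection between the clusters. Renumber them so that $a_i,a'_i\in C_i\cap C'_i$ for all $i$.

There is a point $x\in C_i\cap C'_j$ with $i\ne j$. By symmetry, assume $r(C'_j)\le r_i$. The points $x,a'_i\in C_i$ are separated by $\mathcal C'$, so $r_i>0$. Rescale to $r_i=1$, and put $\xi=d(x,\mu_i)\le1$ and $\lambda=\nu-1$. Lemma 1 fixes the following three answers. Each is false in one clustering, so the pair is ambiguous there.

1. $Q(a'_i,x)=-1$ is false in $\mathcal C$. So $2\rho<d(a'_i,x)\le1+\xi$, that is, $\xi>2\rho-1$.
2. $Q(a'_j,x)=1$ is false in $\mathcal C$. So $d(a'_j,x)<\lambda\xi$, and $\gamma<d(a'_j,\mu_i)<\nu\xi$.
3. $Q(a_i,x)=1$ is false in $\mathcal C'$. So
$$\xi-c\le d(a_i,x)<\lambda\,d(x,\mu(C'_j))\le\lambda(\lambda\xi+c).$$
Rearranging and dividing by $1+\lambda$ gives $\nu>2-c/\xi$.

Item 2 gives $\nu>\gamma$. Items 1 and 3 give $\nu>2-c/(2\rho-1)$. Items 2 and 3 give $\nu>2-c\nu/\gamma$, that is, $\nu>2\gamma/(\gamma+c)$. Thus $\nu>\nu_{\rm b}$, a contradiction. ∎

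**Lemma 6.** *The set $\mathcal X$ has at most $k^{O(k)}$ admissible clusterings, where the constant depends only on $\gamma$.*

*Proof.* In this proof take $\eta=\min\{1/2,(\gamma-1)/4\}$ and $g=(\gamma-\eta)/(1+\eta)>1$. Let $\mathcal G$ be the family of all clusters of admissible clusterings.

Fix $z$. The members of $\mathcal G$ located by $z$ are balls around $z$, so they form a chain $A_0\subsetneq\dots\subsetneq A_h$. Let $y_j\in A_j$ be farthest from $z$, at distance $R_j$. The margin of $A_j$ gives $R_{j+1}>gR_j$.

Fix an admissible clustering that contains $A_0$. Suppose that $y_i$ and $y_j$, with $1\le i<j$, lie in the same cluster $B$ of it. Then $y_0\notin B$, so

$$R_j-R_i\le2r(B),\qquad(\gamma-1)r(B)<d(y_0,y_i)\le2R_i .$$

Hence $g^{j-i}<1+4/(\gamma-1)$. Each cluster thus contains boundedly many of the $y_j$, and $z$ locates at most $K_1k$ members of $\mathcal G$, with $K_1=K_1(\gamma)$.

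By Lemma 2 and linearity of expectation, any $S\subseteq\mathcal X$ contains at most $2K_1k^{s+1}$ members of $\mathcal G$ of size at least $|S|/k$. Choosing the clusters in decreasing order of size gives at most $(2K_1k^{s+1})^k$ clusterings. ∎

To prove Theorem 3(b), list the admissible clusterings. While two remain, query a pair on which they conflict, and discard the one that the answer contradicts. The true clustering is never discarded. ∎

The same elimination proves the first row of the table over our whole parameter range. By Lemma 1, the clusters are the connected components of the $+1$ entries of $Q_0$, so distinct admissible clusterings have distinct abstaining tables.

## Appendix C. Impossibility Results

Repeated points are used only for convenience. Three or more copies of a point can be spread over a tiny segment with the same mean, leaving one copy at the mean. The strict inequalities below survive this change.

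### C.1 Proof of Theorem 2

The hypothesis gives $\gamma\rho\le1$ and $1+\gamma^{-2}\ge4\rho^2$, and in particular $\gamma<2$. Take $M\ge N$ large, put $w=\frac{2M+1}{2M+2}$, and choose $\tau\in(w/\gamma,\,1/\gamma)$. Then

$$\tau>\rho w,\qquad 1+\tau^2>(2\rho w)^2. \tag{3}$$

Let $G_+$ consist of $a_+=(1,0)$ and $M$ copies each of $(1,\tau)$ and $(1,-\tau)$. Call these copies *outer points*. Let $G_-$ and $a_-$ be the mirror images in the vertical axis, and let $x=(0,0)$. The two candidate clusterings attach $x$ to $G_+$ or to $G_-$.

The set $G_+$ has mean $a_+$ and radius $\tau$, and all other points are at distance at least $1>\gamma\tau$ from $a_+$. For large $M$, the set $G_+\cup\{x\}$ has mean $(w,0)$, radius $w$ and central point $a_+$. All other points are at distance at least $1+w>\gamma w$ from its mean. In either clustering, each point is at distance less than $1$ from its own mean and at least $1$ from the other. So both clusterings are admissible.

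By (3) and Lemma 1, the following hold in both clusterings.

- The cores are $\{a_+\}$ and $\{a_-\}$, so $(a_+,a_-)$ is the only clear pair across clusters.
- Inside $G_+$ or $G_-$, the ambiguous pairs are exactly those of opposite outer points.
- Every pair consisting of $x$ and an outer point is ambiguous.

The two tables $Q_0$ therefore differ only at $(x,a_+)$ and $(x,a_-)$, where they equal $(1,0)$ and $(0,1)$.

Choose one of the two clusterings uniformly. With probability $1/2$, the guessing oracle answers $+1$ on both pairs. In that event the two clusterings are equally likely given the whole table.

Now take $k/2$ distant copies with independent choices. The cores do not depend on these choices, so neither do the answers between copies. Given the whole table, any algorithm succeeds with probability at most $2^{-J}$, where $J\sim\mathrm{Bin}(k/2,1/2)$ counts the copies with two $+1$ answers. Finally, $\mathbb E\,2^{-J}=(3/4)^{k/2}$. ∎

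### C.2 Proof of Theorem 3(c)

Let $\gamma<2+c$ and $\nu>\nu_{\rm b}$. Put $\xi=\min\{1,\max\{(\gamma+c)/2,\ 2\rho-1\}\}$. Then

$$\gamma<\nu\xi,\qquad\gamma<2\xi+c,\qquad(2-\nu)\xi<c. \tag{4}$$

The first two inequalities hold because $\xi=1$ or $\xi\ge(\gamma+c)/2$. The third holds because $2-\nu$ is less than both $2c/(\gamma+c)$ and $c/(2\rho-1)$.

Perturb $\xi$ if necessary so that it is a rational number in $(2\rho-1,1]$ still satisfying (4). Then there is a rational $\ell>0$ with

$$\max\{\gamma-\xi,\ \xi-c\}<\ell<\min\{(\nu-1)\xi,\ \xi+c\}.$$

First work on the line, with period $T=1+\xi+\ell$. For $i\in\mathbb Z$, place points at

$$p_i=iT-1,\qquad q_i=iT+\xi-\ell,\qquad x_i=iT+\xi,$$

with multiplicities in the ratio $1:1:(1+\ell-\xi)/\xi$. Let $\mathcal C$ have the clusters $\{p_i,q_i,x_i\}$, and let $\mathcal C'$ have the clusters $\{x_i,p_{i+1},q_{i+1}\}$. Reflection in $x_i$ preserves the multiset and exchanges $\mathcal C$ with $\mathcal C'$.

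The cluster $\{p_i,q_i,x_i\}$ has mean $iT$ and radius $1$. The point $q_i$ is central because $|\xi-\ell|<c$. The nearest points of other clusters are at distances $\xi+\ell>\gamma$ and $1+\ell>\gamma$ from the mean. All radii are equal, so every point is nearest to its own mean. Thus both clusterings are admissible.

Their true answers differ only on pairs of $x_i$ with $p_i$, $q_i$, $p_{i+1}$ or $q_{i+1}$. Two of these are ambiguous in $\mathcal C$:

$$d(x_i,p_i)=1+\xi>2\rho,\qquad d(x_i,p_{i+1})=\ell<(\nu-1)\min\{\xi,1\}.$$

The other two are their mirror images, so they are ambiguous in $\mathcal C'$. Hence there is no conflict.

To obtain a finite instance, wrap $k$ periods around a circle of circumference $kT$. As $k\to\infty$, the geometry of any three consecutive clusters converges to that on the line. Points farther along the circle also respect the margin, because chord length increases with arc distance. So all the strict inequalities above persist for large $k$. ∎

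### C.3 Proof of Theorem 4(b)

Choose a rational $c'\in(0,c)$ with $\gamma<1+(1+c')^2/(2\rho-1-c')$. Then choose a rational $t$ slightly above $(2\rho-1-c')/(1+c')$, so that

$$2\rho<(1+c')(1+t)<2,\qquad\gamma t<1+c'+t .$$

Place points on the line at

$$u=1-(1+c')(1+t),\qquad a=-c',\qquad v=1,$$

with multiplicities in the ratio $1:c':(1+c')(c'+t)$. This group can be clustered in two ways.

- *Whole.* The set $\{u,a,v\}$ has mean $0$, radius $1$ and central point $a$.
- *Split.* The set $\{u,a\}$ has mean $a-t$ and radius $t<1$. The point $u$ is central, at distance $c't$ from the mean, while $v$ is at distance $1+c'+t>\gamma t$. The set $\{v\}$ is also valid, and every point is nearest to its own mean.

The true answers differ only on the pairs $(u,v)$ and $(a,v)$. The first is ambiguous when the group is whole, since $d(u,v)>2\rho$. The second is ambiguous when the group is split, since $a$ is then at distance $t>\rho t$ from its mean.

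Take two distant copies of the group, and add $k-3$ further distant locations as clusters. Splitting only the first copy, or only the second, gives two admissible $k$-clusterings that do not conflict. ∎
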